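# Polynomial Regularity Bounds for Randomly Perturbed Nonlinear MPC and Its Certified Neural Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverage certificates for neural approximations of nonlinear model predictive control (MPC) need a regular optimizer, a local Lipschitz constant, and a radius on which that constant is valid. We bound these quantities a priori for global minimizers of slightly perturbed problems. Consider any nonconvex program with bounded feasible set and twice continuously differentiable cost and inequality constraints. Add to each function an independent affine term with coefficients uniform in $[-\sigma,\sigma]$. With probability at least $1-\delta$, the program is infeasible or has a unique global minimizer satisfying linear independence, strict complementarity and second-order sufficiency. All moduli are polynomial in the dimension, the number of constraints, the derivative and size bounds, $1/\sigma$ and $1/\delta$. For a robust MPC with a strict tightening margin, the perturbation preserves recursive feasibility and almost surely makes the irregular states a null set. It also gives a polynomial Lipschitz bound outside a set of states of small expected probability. This yields a network certificate with parameters fixed in advance. The certificate applies to discontinuous feedback laws and holds with high probability over a finite operating time.

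## 1 Introduction

Model predictive control handles nonlinear dynamics and constraints by solving an optimization problem at each sampling instant. When this is too expensive, a neural network can replace the optimizer. Guarantees survive if the MPC tolerates input errors of size $\epsilon$ and the network stays within that tolerance [2]. Alternatively, one can store solutions and use regularity of the value function [3].

Alsmeier, Pfefferkorn and Findeisen [1] certify the tolerance from data coverage and local Lipschitz bounds. Their closed-loop theorem assumes that three conditions hold at almost every state:

- the linear independence constraint qualification (LICQ);
- strict complementary slackness (SCS);
- the second-order sufficient condition (SOSC).

The theorem also needs a bound on the local Lipschitz constants and a sample in each neighborhood of regularity. The bound is estimated numerically, and the size of the neighborhoods is left open. The difficulty is real: computing the worst-case Lipschitz constant is APX-hard even for parametric quadratic programs [4].

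Qualitative results are classical. Spingarn and Rockafellar [5] showed that, for sufficiently smooth programs, the three conditions hold after almost every linear perturbation of the cost and shift of the constraints. Extensions treat semialgebraic problems [6] and parametric families, for which regularity at every parameter can fail robustly [7]. These results give no moduli. Quantitative versions of Sard's theorem [8] do, but their bounds deteriorate rapidly with the dimension.

Smoothed analysis gives polynomial bounds for linear programs [9] and for the optimality and feasibility gaps of discrete problems [10, 11]. Random linear costs also stabilize nonconvex minimizers over a fixed feasible set [12]. To our knowledge, no polynomial bound was known for general nonlinear constraints. In that setting there may be exponentially many local minimizers, and the constraint gradients at the best one depend on the perturbation that selects it.

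Our contributions are:

1. We prove polynomial bounds on the LICQ, SCS and SOSC moduli at the global minimizer of a randomly perturbed, inequality-constrained $C^2$ program on a bounded domain (Theorem 5). The new step is a slicing argument that avoids any union bound over active sets or local minimizers (Lemma 7).
2. For the perturbed robust MPC, we derive the null-set condition of [1], an a priori Lipschitz constant, and an a priori radius (Theorem 9).
3. We obtain a coverage certificate that some network always satisfies, even if the feedback law jumps. Its closed-loop guarantee is probabilistic and concerns a finite operating time (Theorem 10).

Section 2 introduces the perturbed MPC, and Section 3 proves the results. Section 4 shows that Theorem 5 cannot be extended to all local minimizers. Section 5 concludes.

## 2 Robust MPC with Randomly Perturbed Data

We first show that a robust MPC with a strict margin tolerates small perturbations of its cost and constraints. Norms are Euclidean unless indicated otherwise, and $t_+=\max\{t,0\}$.

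### 2.1 System Description and Control Task

Consider
$$x_{k+1}=f(x_k,u_k)+\nu_k,\qquad \|\nu_k\|\le\epsilon_\nu,$$
with compact constraint sets $\mathcal X=\{x\in\mathbb R^{n_x}:h^x(x)\le0\}$ and $\mathcal U=\{u\in\mathbb R^{n_u}:h^u(u)\le0\}$. Let $l\ge0$ and $V_{\rm T}\ge0$ be the stage and terminal costs.

**Assumption 1.** The functions $f,l,V_{\rm T},h^x,h^u$ are $C^2$. On a bounded convex set containing all states and inputs that occur below, $f$ has Lipschitz constants $L_x,L_u$ in its two arguments. On the same set, $l$, $V_{\rm T}$ and the components of $h^x,h^u$ have Lipschitz constants $L_l$, $L_v$ and $L_h$.

An input error of size at most $\epsilon$ and the noise together displace the next state by at most $\bar w=L_u\epsilon+\epsilon_\nu$.

### 2.2 Robust MPC Design

We use the tightening of [13, 1], written through the constraint functions and with an additional margin $m>0$. Let $z=(u_0,\dots,u_{N-1})\in\mathbb R^d$, where $d=Nn_u$, and let $\bar x_n$ be the nominal prediction from $\bar x_0=x$. The cost is
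$$J(z,x)=\sum_{n<N}l(\bar x_n,u_n)+V_{\rm T}(\bar x_N).$$
The constraints are $V_{\rm T}(\bar x_N)\le\alpha_v$ and, for $0\le n<N$,
$$h^u(u_n)+L_h\epsilon+nm\le0,\qquad h^x(\bar x_n)+L_h\bar w\sum_{k<n}L_x^k+nm\le0.\tag{1}$$
We list them as $G_i(z,x)\le0$ for $i=1,\dots,p$.

**Assumption 2.** Whenever $V_{\rm T}(x)\le\alpha_v+L_vL_x^{N-1}\bar w$, there is an input $\kappa_{\rm T}(x)$ such that $(x,\kappa_{\rm T}(x))$ satisfies (1) for $n=N-1$ with slack $m$, and
$$V_{\rm T}(f(x,\kappa_{\rm T}(x)))\le\min\{\alpha_v-m,\;V_{\rm T}(x)-l(x,\kappa_{\rm T}(x))\}.$$

### 2.3 The Perturbed Problem and Its Closed-Loop Guarantees

Choose $R$ with $\|z\|\le R-1$ on $\mathcal U^N$, and put $B=\{\|z\|\le R\}$. Let $\theta=(c,a_1,\dots,a_p,b)$, with $c,a_i\in\mathbb R^d$ and $b\in\mathbb R^p$, have independent entries uniform in $[-\sigma,\sigma]$. We require
$$0<\sigma\le\min\Big\{1,\frac{m}{2(1+\sqrt d\,R)}\Big\}.$$
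The perturbed problem is
$$\begin{aligned}\min_{z\in B}\quad&F(z,x):=J(z,x)+c^\top z\\ \text{s.t.}\quad&g_i(z,x):=G_i(z,x)+\tfrac m2+a_i^\top z+b_i\le0,\quad i=1,\dots,p.\end{aligned}\tag{2}$$
Let $\mathcal X_\theta$ be the set of states at which (2) is feasible. Let $z_\theta(x)$ be any global minimizer, $\kappa_\theta(x)$ its first input, and $J_\theta(x)=J(z_\theta(x),x)$.

**Proposition 3 (Recursive feasibility and decrease).** Let Assumptions 1 and 2 hold, and let $\theta,\theta'$ be any two perturbations. Take $x\in\mathcal X_\theta$, $\|e\|\le\epsilon$ and $\|\nu\|\le\epsilon_\nu$, and put $x^+=f(x,\kappa_\theta(x)+e)+\nu$. Then $x\in\mathcal X$, $\kappa_\theta(x)+e\in\mathcal U$, $x^+\in\mathcal X_{\theta'}$, and
$$J_{\theta'}(x^+)\le J_\theta(x)-l(x,\kappa_\theta(x))+C_J(L_u\|e\|+\|\nu\|)+2\sigma\sqrt d\,R,\tag{3}$$
where $C_J=L_l\sum_{n<N-1}L_x^n+L_vL_x^{N-1}$.

*Proof.* On $B$ we have $G_i\le g_i\le G_i+m$. Thus $z_\theta(x)$ satisfies (1), and the case $n=0$ gives the first two claims.

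Shift $z_\theta(x)$ by one step. For $n<N$, the new prediction $\bar x_n^+$ differs from $\bar x_{n+1}$ by at most $L_x^n(L_u\|e\|+\|\nu\|)$. Hence (1) holds with slack $m$ for $n\le N-2$, and Assumption 2 applies at $\bar x^+_{N-1}$.

Appending $\kappa_{\rm T}(\bar x^+_{N-1})$ gives a candidate with all $G_i\le-m$, which is feasible for $\theta'$. Its cost $J$ is at most the sum of the first three terms on the right of (3). The linear cost term varies by at most $2\sigma\sqrt dR$ on $B$. ∎

Inequality (3) is the usual input-to-state Lyapunov decrease, with an offset proportional to $\sigma$.

## 3 Regularity and Certified Approximation of the Feedback Law

Sections 3.1–3.4 concern a single nonlinear program and use no control structure. We therefore suppress $x$ and absorb $m/2$ into $G_i$.

### 3.1 Quantitative Regularity

Write $\mathcal L_\mu=F+\sum_i\mu_ig_i$ for the Lagrangian.

**Definition 4.** Problem (2) is *$K$-regular* if it has a unique global minimizer $z^*$, with active set $\mathcal A$ and Karush–Kuhn–Tucker (KKT) multiplier $\mu$, such that:

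- **(R1)** $\|\sum_{i\in\mathcal A}\lambda_i\nabla g_i(z^*)\|\ge\|\lambda\|/K$ for all $\lambda\in\mathbb R^{\mathcal A}$.
- **(R2)** $1/K\le\mu_i\le K$ for $i\in\mathcal A$, and $g_i(z^*)\le-1/K$ for $i\notin\mathcal A$.
- **(R3)** $v^\top\nabla^2\mathcal L_\mu(z^*)v\ge\|v\|^2/K$ for all $v$ orthogonal to the active gradients.
- **(R4)** $F(z)+K\sum_ig_i(z)_+\ge F(z^*)+\|z-z^*\|^2/K$ for all $z\in B$.

The first three conditions quantify LICQ, SCS and SOSC. The fourth separates $z^*$ from all competitors, including slightly infeasible ones.

**Theorem 5 (Polynomial regularity).** Let $J,G_1,\dots,G_p$ be arbitrary $C^2$ functions on the ball $B=\{\|z\|\le R\}\subset\mathbb R^d$, where $R\ge1$. Suppose their gradients and Hessians are bounded in norm by $M\ge1$. Let $\sigma,\delta\in(0,1]$, and suppose that no perturbed problem (2) has a feasible point on $\partial B$. Put
$$Q=\max\{2,d,p,M,R,1/\sigma,1/\delta\}.$$
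With probability at least $1-\delta$, problem (2) is infeasible or $Q^C$-regular. Here $C$ is an absolute constant.

Throughout, $X\lesssim Y$ means $X\le Q^CY$, and $X=O(Y)$ means $|X|\lesssim Y$. The exponent is absolute but may change between occurrences. The gradients of $F$ and $g_i$ are bounded by $M_1=M+\sqrt d$.

### 3.2 Exact Penalty and Global Growth

The first lemma combines two known ideas: calmness implies exact penalization [14], and a random linear cost isolates a minimizer [10, 12].

**Lemma 6.** There are $\rho\ge2$ and $0<\gamma\le1$, with $\rho,1/\gamma\lesssim1$, such that the following holds with probability at least $1-\delta$. If (2) is feasible, it has a minimizer $z^*$ with a KKT multiplier in $[0,\rho/2]^p$, and
$$\Phi(z):=F(z)+\rho\sum_ig_i(z)_+\ \ge\ F(z^*)+\gamma\|z-z^*\|^2\qquad(z\in B).\tag{4}$$

*Proof.* We use the one-dimensional Hardy–Littlewood inequality in the following form. If $\varphi:\mathbb R\to\mathbb R$ is monotone with total variation at most $S$, then outside a set of $t$ of measure at most $4S/\Lambda$,
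$$|\varphi(t')-\varphi(t)|\le\Lambda|t'-t|\quad\text{for all }t'.\tag{5}$$

**Step 1: exact penalty.** Fix $c$ and the $a_i$. For $b\in\mathbb R^p$, let $W(b)$ be the optimal value, or $1+\max_BF$ if the problem is infeasible. The function $W$ is nondecreasing in $b$, with oscillation at most $S=2M_1R+1$.

Apply (5) on lines parallel to $\mathbf1=(1,\dots,1)$. Each line meeting the cube enters it through one of the $p$ faces $b_i=-\sigma$. Hence, except with probability $2pS/(\sigma\Lambda)$,
$$W(b-t\mathbf1)\ge W(b)-\Lambda t\qquad\text{for all }t\ge0.$$
Take $\Lambda=4pS/(\sigma\delta)$.

Any $z\in B$ is feasible for $b-t\mathbf1$ with $t=\sum_ig_i(z)_+$. Therefore $F+\Lambda\sum_i(g_i)_+\ge W(b)$ on $B$. If (2) is feasible, its minimizers thus minimize this penalty function. They are interior points, so stationarity gives a KKT multiplier in $[0,\Lambda]^p$. With $\rho=2\Lambda$, they also minimize $\Phi$.

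**Step 2: growth.** Fix $b$ and the $a_i$. The function $V(c)=\min_B\Phi$ is concave and $R$-Lipschitz. Apply (5), with $\Lambda'=8dR/(\sigma\delta)$, to its right derivative along each coordinate line. Except with probability $\delta/2$,
$$V(c+s\mathbf e_j)\ge V(c)+s\,\partial_jV(c)-\tfrac12\Lambda's^2\qquad\text{for all }j,s.$$
Any minimizer $z^*$ of $\Phi$ satisfies $V(c+s\mathbf e_j)\le V(c)+sz_j^*$, so $\partial_jV(c)=z_j^*$. By concavity, for all $z\in B$ and $y\in\mathbb R^d$,
$$\Phi(z)+y^\top z\ge V(c+y)\ge\frac1d\sum_jV(c+dy_j\mathbf e_j)\ge V(c)+y^\top z^*-\tfrac12d\Lambda'\|y\|^2.$$
Taking $y=-(z-z^*)/(d\Lambda')$ gives (4) with $\gamma=1/(2d\Lambda')$. ∎

Let $\mathcal G$ be the set of perturbations for which (2) is feasible and the conclusion of Lemma 6 holds. This set is compact, and on it $z^*$ is unique and depends continuously on $\theta$. We write $V=F(z^*)=\min_B\Phi$.

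### 3.3 Near-Uniqueness of Multipliers

For $\theta\in\mathcal G$, call $\mu\in[0,\rho]^p$ an *$r$-multiplier* if
$$\|\nabla\mathcal L_\mu(z^*)\|\le r,\qquad\sum_i\mu_i|g_i(z^*)|\le r^2.$$
Put $\Gamma=2M(1+p\rho)$ and $H_i=\Phi-\rho(g_i)_+$. We have $\mathcal L_\mu\le H_i+\mu_ig_i\le\Phi$. Taylor's formula for $\mathcal L_\mu$ therefore gives, for every $r$-multiplier,
$$V-\Gamma\big(r^2+\|z-z^*\|^2\big)\ \le\ H_i(z)+\mu_ig_i(z)\ \le\ \Phi(z)\qquad(z\in B).\tag{6}$$
Moreover, $\Phi=\max_{\mu\in[0,\rho]^p}\mathcal L_\mu$, so $\Phi+\Gamma\|\cdot\|^2$ is convex.

Let $\mathcal G(r,\omega)\subset\mathcal G$ be the set on which any two $r$-multipliers satisfy $\|\mu-\mu'\|_\infty<\omega$.

**Lemma 7 (Slicing lemma).** For all $r,\omega\in(0,1]$,
$$\Pr[\mathcal G\setminus\mathcal G(r,\omega)]\lesssim r^{1/3}\omega^{-2}.$$

*Proof.* Fix $i$. Let $E\subset\mathcal G$ be the compact event that two $r$-multipliers have $i$th components $\mu^-,\mu^+$ with $\mu^+-\mu^-\ge\omega$. It suffices to bound $\Pr[E]$. Put
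$$\tau=r^{5/3},\qquad\mathcal S=\{z\in B:\Phi(z)\le V+\tau\}.$$
We distinguish two cases according to the size of $\mathcal S$.

**Step 1: small sublevel set.** Consider the part of $E$ on which $\|z-z^*\|_\infty<r$ throughout $\mathcal S$. Fix all parameters except $\beta=b_i$.

Let $\beta$ belong to this event and let $|\beta'-\beta|\le\tau/(2\rho)$. The two penalty functions differ by at most $\tau/2$, so a penalty minimizer for $\beta'$ lies in $\mathcal S$. Evaluating (6) there gives
$$V(\beta')\ge V(\beta)+\mu^\pm(\beta)(\beta'-\beta)-\chi,\qquad\chi=\Gamma(1+d)r^2.\tag{7}$$
Suppose $\beta'$ also belongs to the event, with $4\chi/\omega\le\beta'-\beta\le\tau/(2\rho)$. Applying (7) in both directions yields
$$\mu^-(\beta')\ge\mu^+(\beta)-\frac{2\chi}{\beta'-\beta}\ge\mu^-(\beta)+\frac\omega2.$$
The multipliers lie in $[0,\rho]$. An interval of length $\tau/(2\rho)$ therefore contains at most $1+2\rho/\omega$ points of the event that are $4\chi/\omega$ apart. Within that interval, the event has measure at most $(1+2\rho/\omega)\,8\chi/\omega$.

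Covering $[-\sigma,\sigma]$ by such intervals bounds the probability by $O(r^2/(\tau\omega^2))=O(r^{1/3}\omega^{-2})$.

**Step 2: long sublevel set.** On the rest of $E$, there are a coordinate $j$ and a point $z^\circ\in\mathcal S$ with $|z_j^\circ-z_j^*|\ge r$. Fix $j$ and all parameters except the three scalars $a_{ij},b_i,c_j$. For the remainder of this proof, call them $a,b,c$. Let $E_j\subset\mathbb R^3$ be the corresponding section of the event.

By (4), $\|z^\circ-z^*\|^2\le\tau/\gamma$. Convexity of $\Phi+\Gamma\|\cdot\|^2$ then gives $\Phi\le V+\tau_1$ on the segment $[z^*,z^\circ]$, where $\tau_1=(1+\Gamma/\gamma)\tau\lesssim\tau$.

Let $\mathcal T$ be the compact set of all $(a,b,c,s)$ whose perturbation lies in $E$ and for which there are $v,q\in\mathbb R^d$ with
$$v_j=s,\qquad q_j=r/4,\qquad v,\,v\pm q\in\{z\in B:\Phi(z)\le V+\tau_1\}.\tag{8}$$
For a point of $E_j$, we may take $q$ parallel to the segment and $v$ anywhere in its middle half. Hence
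$$\operatorname{vol}_4(\mathcal T)\ge\tfrac r2\operatorname{vol}_3(E_j).\tag{9}$$
Also, (4) and (8) imply $\|q\|^2\lesssim\tau$.

**Step 3: a slice nearly determines two parameters.** Let $(a,b,c,s)$ and $(a',b',c',s)$ lie in $\mathcal T$, with $as+b=a's+b'$. We claim that
$$|a-a'|+|c-c'|\lesssim\frac{\tau}{\omega r}.\tag{10}$$
Let $v,q$ and $v',q'$ be witnesses for (8), and mark all objects of the second problem by primes.

On the hyperplane $z_j=s$ we have $g_i=g_i'$, so $\Phi-\Phi'$ is constant there. Consequently,
$$\Phi'(v)=\Phi'(v')+\Phi(v)-\Phi(v')\le V'+2\tau_1.$$
By (4), the points $v$ and $v\pm q$ have squared distance $O(\tau)$ from the minimizer of the primed problem.

Let $\mu_i$ be the $i$th component of any $r$-multiplier of the primed problem, and put $\Psi=H_i'+\mu_ig_i'$. Since $r^2\le\tau$, inequality (6) gives
$$\Psi(v)-\Psi(v\pm q)\lesssim\tau.\tag{11}$$

Write $D\varphi=\varphi(v+q)-\varphi(v)$ and $D^2\varphi=\varphi(v+q)+\varphi(v-q)-2\varphi(v)$. The functions $H_i'-H_i$ and $g_i'-g_i$ are affine, so
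$$D^2\Psi=D^2\Phi-\rho D^2(g_i)_++\mu_iD^2g_i\le2\tau_1+2\rho M\|q\|^2\lesssim\tau.$$
Here we used (8), the Hessian bound, and convexity of $(g_i)_++\frac M2\|\cdot\|^2$. Together with (11), this shows
$$|DH_i'+\mu_iDg_i'|=|D\Psi|\lesssim\tau.$$
This estimate holds for two values of $\mu_i\in[0,\rho]$ at distance at least $\omega$. Therefore
$$|Dg_i'|+|DH_i'|\lesssim\tau/\omega.$$
The same argument, with the first problem in both roles and the same $v,q$, gives $|Dg_i|+|DH_i|\lesssim\tau/\omega$. Finally,
$$Dg_i'-Dg_i=(a'-a)r/4,\qquad DH_i'-DH_i=(c'-c)r/4,$$
which proves (10).

**Step 4: volume comparison.** The change of variables $(a,b,c,s)\mapsto(a,y,c,s)$ with $y=as+b$ preserves volume. On $\mathcal T$ we have $|s|\le R$ and $|y|\le2R$. By (10), the possible pairs $(a,c)$ for fixed $(s,y)$ occupy area $O(\tau^2/(\omega r)^2)$.

Fubini's theorem and (9) now give
$$\operatorname{vol}_3(E_j)\lesssim\frac{\tau^2}{\omega^2r^3}=r^{1/3}\omega^{-2}.$$
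Divide by $(2\sigma)^3$, integrate over the fixed parameters, and sum over $j$ and $i$. ∎

### 3.4 Strict Complementarity and Proof of the Regularity Theorem

For $\zeta,\omega\in(0,1]$, let $\mathcal E_i\subset\mathcal G$ be the compact event that $g_i(z^*)\ge-\zeta^2$ and some KKT multiplier $\mu\in[0,\rho/2]^p$ has $\mu_i\le\omega$.

**Lemma 8.** There are $\omega,r,\zeta\in(0,1]$, with reciprocals $\lesssim1$, such that $\Pr[\mathcal G\setminus\mathcal G(r,\omega)]\le\delta$ and $\Pr[\mathcal E_i]\le8\delta$ for every $i$.

*Proof.* We tilt the cost so as to push the minimizer against constraint $i$. Different push strengths produce nearly disjoint copies of $\mathcal E_i$. Set
$$t_0=\min\Big\{\frac{\gamma}{dM},\frac{\sigma\delta}{2dM_1}\Big\},\qquad\omega=\frac{\delta t_0}2.$$
By Lemma 7, a sufficiently large absolute power $r$ of $1/Q$ gives the first assertion.

**Step 1: volume.** For $0\le t\le t_0$, let $\Pi_t$ act on $\mathcal E_i$ by replacing $c$ with $c-t\nabla g_i(z^*)$.

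With the constraints fixed, adding (4) for two cost vectors shows that $c\mapsto z^*$ is $1/(2\gamma)$-Lipschitz on $\mathcal G$. Thus $\Pi_t$ multiplies distances in each $c$-section by at least $1-1/(2d)$. Normalize volume so that the parameter cube has volume one. Then
$$\operatorname{vol}(\Pi_t\mathcal E_i)\ge\big(1-\tfrac1{2d}\big)^d\Pr[\mathcal E_i]\ge\tfrac12\Pr[\mathcal E_i].$$
The part of the image outside the cube has volume at most $(1+t_0M_1/\sigma)^d-1\le\delta$. All image problems are feasible. Lemma 6 and the choice of $r$ therefore give
$$\Pr[\Pi_t\mathcal E_i\cap\mathcal G(r,\omega)]\ge\tfrac12\Pr[\mathcal E_i]-3\delta.\tag{12}$$

**Step 2: multipliers after the push.** Let $\theta\in\mathcal E_i$ and suppose $\Pi_t\theta\in\mathcal G$. Denote the new cost by $F'$ and its minimizer by $z'$, and put $\Delta=z'-z^*$. Both points are feasible, so
$$\gamma\|\Delta\|^2\le F(z')-F(z^*)\le t\nabla g_i(z^*)^\top\Delta\le t\zeta^2+\tfrac12tM\|\Delta\|^2.$$
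Since $tM\le\gamma$, it follows that $\|\Delta\|\lesssim\zeta$.

Let $\mu$ be the multiplier in the definition of $\mathcal E_i$, and put $\mu'=\mu+t\mathbf e_i\in[0,\rho]^p$. The Lagrangian $\mathcal L'=F'+\sum_k\mu_k'g_k$ is stationary at $z^*$. Hence $\|\nabla\mathcal L'(z')\|\lesssim\zeta$, and
$$\sum_k\mu_k'|g_k(z')|=F'(z')-\mathcal L'(z')\le F'(z^*)-\mathcal L'(z^*)+O(\zeta^2)=t|g_i(z^*)|+O(\zeta^2)\lesssim\zeta^2.$$
Choose $\zeta=Q^{-C}r$ with $C$ sufficiently large. Then $\mu'$ is an $r$-multiplier of $\Pi_t\theta$, and $\mu_i'\in[t,t+\omega]$.

**Step 3: packing.** By Step 2, the sets in (12) are pairwise disjoint for $t=0,2\omega,4\omega,\dots$ up to $t_0$. There are at least $1/\delta$ of them, so one has probability at most $\delta$. Thus $\Pr[\mathcal E_i]\le8\delta$. ∎

*Proof of Theorem 5.* Except with probability $(2+8p)\delta\le10p\delta$, the problem is infeasible or $\theta\in\mathcal G(r,\omega)\setminus\bigcup_i\mathcal E_i$. In the latter case, fix a KKT multiplier $\mu\in[0,\rho/2]^p$.

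For each $i$, either $g_i(z^*)<-\zeta^2$, or $\mu_i>\omega$ and the constraint is active. This gives (R2).

Suppose $\lambda$ is supported on $\mathcal A$ and $\|\sum_i\lambda_i\nabla g_i(z^*)\|<r\|\lambda\|_\infty$. Scale it so that $\|\lambda\|_\infty=\omega$. Then $\mu$ and $\mu+\lambda$ are both $r$-multipliers, which contradicts $\theta\in\mathcal G(r,\omega)$. Thus (R1) holds with constant $\sqrt p/r$.

Inequality (4) gives (R4) and uniqueness. By (R1), every $v$ orthogonal to the active gradients is the initial velocity of a feasible $C^2$ curve on which the active constraints vanish. Along this curve $F=\mathcal L_\mu$. Expanding (4) gives $v^\top\nabla^2\mathcal L_\mu(z^*)v\ge2\gamma\|v\|^2$, which is (R3).

Finally, replace $\delta$ by $\delta/(10p)$. This replaces $Q$ by at most $Q^6$. ∎

### 3.5 Lipschitz Bounds for the Feedback Law

We return to MPC. Let $M\ge1$ bound the first and second derivatives of $J$ and $G_i$, jointly in $(z,x)$, for $z\in B$ and $\operatorname{dist}(x,\mathcal X)\le1$.

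By the chain rule, $M$ is bounded by a polynomial in $N$, the stagewise derivative bounds and $\max\{1,L_x\}^N$. The last factor already governs the tightening (1).

**Theorem 9 (A priori Lipschitz bound and radius).** Let Assumption 1 hold, and let $K=Q^C$ be as in Theorem 5. There is $L=Q^{C'}$, with $C'$ absolute, such that the following statements hold.

1. For every fixed $x$, the probability that (2) is feasible but not $K$-regular is at most $\delta$.
2. Almost surely, (2) has a unique global minimizer satisfying LICQ, SCS and SOSC at Lebesgue-almost every $x\in\mathcal X_\theta$.
3. If (2) is $K$-regular at $x$, it is feasible at every $x'$ with $\|x'-x\|\le1/L$. Moreover, for every choice of global minimizers,
$$\|z_\theta(x')-z_\theta(x)\|\le L\|x'-x\|\qquad\text{for all }x'\in\mathcal X_\theta.\tag{13}$$
4. Suppose also that the second derivatives are $M$-Lipschitz. Then, on the ball in part 3, the minimizer is unique, $C^1$ and $L$-Lipschitz. Its active set is constant, and LICQ, SCS and SOSC hold throughout.

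*Proof.* Feasible points lie in $\mathcal U^N$, so Theorem 5 applies and gives part 1. Letting $\delta\to0$ and applying Fubini's theorem gives part 2.

For part 3, put $\xi=\|x'-x\|$ and $z^*=z_\theta(x)$. We may assume that $\xi$ is at most a sufficiently large absolute power of $1/Q$. For larger $\xi$, (13) follows from $\operatorname{diam}B=2R$.

**Step 1: correcting constraint values.** By (R1), the active Jacobian at $(z^*,x)$ has a right inverse $P$ with $\|P\|\le K$. Let $(z,x'')$ be close to $(z^*,x)$, and let $y$ be close to $g_{\mathcal A}(z,x'')$, both within a sufficiently large absolute power of $1/Q$. The map
$$\lambda\mapsto\lambda-g_{\mathcal A}(z+P\lambda,x'')+y$$
has derivative of norm at most $1/2$ on the centered ball of radius $2\|g_{\mathcal A}(z,x'')-y\|$, and it maps this ball into itself. Its fixed point gives $\hat z$ with
$$g_{\mathcal A}(\hat z,x'')=y,\qquad\|\hat z-z\|\le2K\|g_{\mathcal A}(z,x'')-y\|.\tag{14}$$
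By (R2), the other constraints remain strict.

In particular, there is a point $\tilde z=z^*+O(\xi)$ that is feasible at $x'$ and satisfies $g_{\mathcal A}(\tilde z,x')=0$.

**Step 2: comparing minimizers.** Let $z'$ be any global minimizer at $x'$, and put $\Delta=\|z'-z^*\|$. We have $F(z',x')\le F(\tilde z,x')$ and $g_i(z',x)\le M\xi$. Hence (R4) gives $\Delta^2\lesssim\xi$.

By (14), there is then a point $\hat z=z'+O(\xi)$, feasible at $x$, with $g_{\mathcal A}(\hat z,x)=g_{\mathcal A}(z',x')$. Using (R4), optimality of $z'$, and the matching constraint values, we obtain
$$\frac{\|\hat z-z^*\|^2}K\le\big[\mathcal L_\mu(\hat z,x)-\mathcal L_\mu(z',x')\big]-\big[\mathcal L_\mu(z^*,x)-\mathcal L_\mu(\tilde z,x')\big].$$
Since $\nabla_z\mathcal L_\mu(z^*,x)=0$, each bracket equals
$$\nabla_x\mathcal L_\mu(z^*,x)^\top(x-x')+O(\xi\Delta+\xi^2).$$
Therefore $\Delta^2\lesssim\xi\Delta+\xi^2$, and so $\Delta\lesssim\xi$.

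**Step 3: Lipschitz second derivatives.** At $z'$, the constraints outside $\mathcal A$ are strict, and (R1) holds for $\mathcal A$ with constant $2K$. Thus $z'$ has a KKT multiplier $\mu+O(\xi)$. This multiplier is positive on $\mathcal A$, so the active set is unchanged. The Hessian and the tangent space change by $O(\xi)$, so SOSC persists.

By (R1) and (R3), the Jacobian of $(z,\mu_{\mathcal A})\mapsto(\nabla_z\mathcal L_\mu,g_{\mathcal A})$ has an inverse of norm $O(1)$ at the solution for $x$. This Jacobian is $O(1)$-Lipschitz. The map is therefore injective on a ball of radius $Q^{-C''}$, with $C''$ absolute, uniformly for nearby $x'$.

For sufficiently large $C'$, that ball contains every optimal primal–dual pair at $x'$. Uniqueness follows, and the implicit function theorem gives a $C^1$ solution with derivative $O(1)$. ∎

Part 2 is condition (iv) of the closed-loop theorem in [1], for the perturbed problem. Parts 1 and 3 apply to any fixed probability distribution of states: $\kappa_\theta$ is $L$-Lipschitz on $\mathcal X_\theta$ after removing a set of expected probability at most $\delta$.

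### 3.6 Procedure for Certified Neural Approximation

Suppose the feedback law jumps by more than $2\epsilon$ across a hypersurface. Then every continuous network has error above $\epsilon$ on an open set, so an almost-everywhere error certificate is impossible. The following procedure discards the samples that reveal such jumps.

**Algorithm 1.**

1. Choose $\delta$ and $0\le\epsilon_{\mathcal D}<\epsilon$. Take $L$ from Theorem 9 and choose $L_{\rm NN}\ge\sqrt{n_xn_u}\,L$.
2. Fix a finite $\eta$-cover $\mathcal P$ of $\mathcal X$, where
$$\eta=\min\Big\{\frac1L,\frac{\epsilon-\epsilon_{\mathcal D}}{L+L_{\rm NN}}\Big\}.$$
3. Draw $\theta$ and solve (2) globally on $\mathcal P$.
4. Retain $x\in\mathcal P\cap\mathcal X_\theta$ if $\|\kappa_\theta(x)-\kappa_\theta(x')\|\le L\|x-x'\|$ for all $x'\in\mathcal P\cap\mathcal X_\theta$.
5. By any measurable rule, select an $L_{\rm NN}$-Lipschitz network $\kappa_{\rm NN}$ with error at most $\epsilon_{\mathcal D}$ on the retained samples.

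**Theorem 10 (Certificate and closed-loop guarantee).** Let Assumptions 1 and 2 hold.

1. A ReLU network satisfying the last step of Algorithm 1 always exists.
2. There are sets $\mathcal B_\theta\subset\mathcal X_\theta$ with $\Pr[x\in\mathcal B_\theta]\le2\delta$ for every $x$, such that every admissible network has error at most $\epsilon$ on $\mathcal X_\theta\setminus\mathcal B_\theta$.
3. Let the fixed initial state $x_0$ admit a sequence with all $G_i\le-m$. Let the $\nu_k$ be independent of each other and of the design, with densities bounded by $D$. With probability at least
$$1-2\delta\big(1+TD\operatorname{vol}(\mathcal X)\big)$$
over the design and the noise, the network closed loop satisfies the constraints, recursive feasibility and (3) for $T$ steps.
4. Suppose instead that each step uses a network from an independent run of Algorithm 1. For the same $x_0$, the conclusion of part 3 then holds with probability at least $1-2\delta T$, for every fixed admissible disturbance sequence.

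*Proof.* For part 1, use the McShane-type formula [15]
$$\kappa_{{\rm NN},j}(x)=\min_{\hat x\text{ retained}}\big\{\kappa_{\theta,j}(\hat x)+L\|x-\hat x\|_1\big\}.$$
This is a ReLU network that interpolates the retained data. Its Lipschitz constant is at most $\sqrt{n_xn_u}L$. If no sample is retained, use a constant network.

For part 2, let $\hat x$ be the point of $\mathcal P$ nearest to $x$, with a fixed rule for ties. Put $x\in\mathcal X_\theta$ into $\mathcal B_\theta$ if (2) is feasible but not $K$-regular at $x$ or at $\hat x$. Theorem 9 gives the probability bound.

For $x\in\mathcal X_\theta\setminus\mathcal B_\theta$, the point $\hat x$ is feasible because $\eta\le1/L$. It is then $K$-regular, and (13) shows that it is retained. The triangle inequality used in [1] gives
$$\|\kappa_{\rm NN}(x)-\kappa_\theta(x)\|\le(L+L_{\rm NN})\eta+\epsilon_{\mathcal D}\le\epsilon.$$

By Proposition 3, the closed-loop conclusions hold until the state first enters $\mathcal B_\theta$. In part 3, the conditional density of $x_k$ given the design and the past is at most $D$ for $k\ge1$. Hence
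$$\Pr[x_k\in\mathcal B_\theta]\le D\,\mathbb E\operatorname{vol}(\mathcal B_\theta)\le2\delta D\operatorname{vol}(\mathcal X).$$
In part 4, $x_k$ is independent of the perturbation used at step $k$, so the corresponding probability is at most $2\delta$. Proposition 3 allows the perturbation to change between steps. A union bound proves both parts. ∎

The factor $D\operatorname{vol}(\mathcal X)$ and the size of $\mathcal P$ can still be exponential in $n_x$. The polynomial bounds concern the conditioning, the Lipschitz constants and the reciprocal coverage radius.

## 4 Example

The following example shows why a transversality argument that treats all KKT points alike cannot prove Theorem 5.

**Proposition 11.** For every $d$, there is a program satisfying the hypotheses of Theorem 5 with $p=2$, $\sigma=1$ and $M,R\le10\sqrt d$ that has the following property. With probability at least $1/(120d)$, some strict local minimizer has an inactive constraint with slack below $2^{-d}$.

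*Proof.* Take
$$J(z)=\sum_j\cos(\pi z_j),\qquad G_1=0,\qquad G_2(z)=\|z\|^2-5d,\qquad R=3\sqrt d+1.$$
Every feasible point of the perturbed problem has norm at most $3\sqrt d$.

Condition on $c$. The function $F$ has strict unconstrained local minimizers $z^v=v+s$ for $v\in\{\pm1\}^d$, with a common shift satisfying $\|s\|_\infty<0.11$. The second constraint is strict at all of them.

Put $\eta=2^{-d}$, and let $Z$ count the vectors $v$ with $g_1(z^v)\in(-\eta,0)$. The variable $a_1^\top z^v$ is symmetric and unimodal, with variance at most $d$. Chebyshev's inequality and unimodality give
$$\Pr\big[|a_1^\top z^v|\le\tfrac12\big]\ge\frac3{16\sqrt d}.$$
Integrating over $b_1$ yields $3/(32\sqrt d)\le\mathbb EZ\le1/2$.

If $v_j\ne v_j'$, the map $(a_{1j},b_1)\mapsto(g_1(z^v),g_1(z^{v'}))$ has determinant $\pm2$. Both values therefore lie in $(-\eta,0)$ with probability at most $\eta^2/8$. It follows that $\mathbb EZ^2\le1/2+1/8<1$, and
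$$\Pr[Z\ge1]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac1{120d}.\qquad∎$$

For $\delta=1/(200d)$, the quantity $Q$ is polynomial in $d$. Hence (R2) cannot hold with a polynomial constant at all local minimizers with probability $1-\delta$.

## 5 Conclusion

A small random affine perturbation makes the global minimizer of a bounded, inequality-constrained $C^2$ program polynomially well conditioned with high probability. For a robust MPC with a strict margin, this replaces the regularity hypotheses of a coverage certificate by bounds derived from the problem data.

The exponents are large and have not been optimized. The perturbation couples all inputs along the horizon, and the samples must come from global minimizers. It remains open whether perturbations that preserve the stagewise structure give the same polynomial bounds.## References

[1] H. Alsmeier, M. Pfefferkorn, R. Findeisen. Certified neural approximation of robust nonlinear model predictive control. arXiv:2610.29559, 2026.

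[2] M. Hertneck, J. Köhler, S. Trimpe, F. Allgöwer. Learning an approximate model predictive controller with guarantees. *IEEE Control Syst. Lett.* 2, 2018.

[3] A. Castellano, S. Pan, E. Mallada. Data-driven acceleration of MPC with guarantees. arXiv:2511.13588, 2025.

[4] X. Li, K. Liu, K. You. APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862, 2026.

[5] J. E. Spingarn, R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4, 1979.

[6] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26, 2016.

[7] X. Jiang, C. He, M. Hong, S. Zhang. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409, 2026.

[8] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.

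[9] D. A. Spielman, S.-H. Teng. Smoothed analysis of termination of linear programming algorithms. *Math. Program.* 97, 2003.

[10] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.

[11] H. Röglin, B. Vöcking. Smoothed analysis of integer programming. *Math. Program.* 110, 2007.

[12] A. S. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. *Algorithmic Learning Theory*, 2020.

[13] D. Limón Marruedo, T. Álamo, E. F. Camacho. Input-to-state stable MPC for constrained discrete-time nonlinear systems with bounded additive uncertainties. *IEEE CDC*, 2002.

[14] J. V. Burke. Calmness and exact penalization. *SIAM J. Control Optim.* 29, 1991.

[15] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.
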